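# Perfectly Confidential Linear Average Consensus on Time-Varying Directed Graphs: A Duality with Byzantine Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masking modulo one makes average consensus perfectly confidential against honest-but-curious agents. We determine when the same is possible for linear algorithms, in which each agent randomizes its bounded initial value arbitrarily and all messages and estimates are linear combinations with public coefficients. On any known sequence of directed graphs, an agent can confidentially obtain the exact average by a given deadline if and only if it can perform weak Byzantine broadcast with links and time reversed. When all links recur within bounded time, a second equivalence characterizes asymptotic consensus, allowing arbitrary infinite noise sequences. On such networks with bidirectional links, asymptotic linear consensus can withstand every coalition of $t$ out of $N$ agents, $1\le t\le N-2$, exactly when $N\ge 3t-1$ and the connectivity is at least $2t$. The guarantee that one honest neighbor suffices is attainable exactly on trees and cycles. Our algorithms use heavy-tailed random weights drawn independently of the initial values. They need knowledge of the topology, and their messages can be exponentially long.

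## I. Introduction

Average consensus lets $N$ agents compute the mean of their initial values by talking only to their neighbors. Its standard algorithms, including push-sum on directed graphs [2], are linear, and they expose each agent's state. A confidential algorithm should deliver the exact average without this exposure.

Several remedies have been studied. Differential privacy is incompatible with exact convergence [3]. Correlated noise [4], [5], subspace perturbation [6], and random splitting [7] retain both linearity and accuracy. Their guarantees are that a value cannot be identified, or that the leakage decreases as the noise grows. Random coupling weights make different initial values consistent with the same observations [8], but do not make those observations equally likely. Gupta, Katz, and Chopra [9] obtained identical distributions by masking modulo one. Gao and Wang [1] achieved this perfect guarantee on time-varying directed graphs, where it replaces the weaker guarantee of their random-weight method. Their masking phase and their final estimate both use the fractional-part function.

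This paper asks whether that nonlinearity is necessary. One might expect so, because no probability distribution on $\mathbb R$ is translation invariant. We show that the answer is governed by Byzantine fault tolerance, although all our adversaries are passive. For linear algorithms with public coefficients, we prove the following.

1. For every known graph sequence, deadline, and list of pairwise confidentiality requirements, exact confidential averaging at one agent is equivalent to weak Byzantine broadcast on the reversed sequence. A coalition's inability to detect a transfer between two agents corresponds to its inability to make them disagree.
2. On networks with recurring links, asymptotic consensus has a similar characterization. Agreement is then required only when the faulty agents include the sender or cut it off.
3. On bidirectional networks with recurring links, these equivalences give exact thresholds on size and connectivity. They also show that exact averaging against $t$ colluders takes at least $t+1$ iterations, and that linear algorithms can match the guarantee of [1] only on trees and cycles.

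We build on several earlier ideas. Transposition relates summation to multicast in linear network coding [13], and secrecy over finite fields is described by dual codes [14]. Simons [10] and Chen and Shepp [11] found that three variables without means can have a sum that their marginals would seem to forbid. Puccetti, Rigo, Wang, and Wang [12] determined the possible constant sums of Cauchy variables, using an interpolation that we also use. We further rely on full-information protocols [15], [20], the covering argument of [18], and the expansion of Boolean functions in minima that underlies the Lovász extension [21]. The new elements are the two equivalences and the weight distribution that converts an arbitrary decision rule into a confidential splitting.

## II. Preliminaries and Problem Formulation

### A. Graph Representation

The agents form the set $\mathcal V=\{1,\dots,N\}$, where $N\ge3$. In iteration $k=0,1,\dots$, agent $v$ can send a private message to agent $u$ if the directed graph $\mathcal G(k)$ contains the link $v\to u$. The undirected graph $\mathcal H$ joins two agents if they share a link at some time. Its vertex connectivity is $\kappa$, with $\kappa=N-1$ for the complete graph. We write $\mathcal H-\mathcal A$ for the graph left after deleting a set $\mathcal A$ of agents.

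**Assumption 1.** The initial values $x_i$ lie in a known interval $[a,b]$, where $a<b$. Their average is denoted by $\bar x$.

**Assumption 2.** There are a strongly connected directed graph $\mathcal G_\infty$ and an integer $T$ such that every $\mathcal G(k)$ is a subgraph of $\mathcal G_\infty$, and every link of $\mathcal G_\infty$ occurs in any $T$ consecutive iterations.

Assumption 1 holds throughout. Assumption 2 is used only where stated. Under it, $T$ iterations can simulate one iteration on $\mathcal G_\infty$.

### B. Problem Formulation

**Definition 1.** In a *linear algorithm*, each agent $i$ privately draws a finite or infinite sequence $Y_i$ of real random variables, independently of the other agents. The distribution of $Y_i$ may depend on $x_i$ in any way. Messages are finite-dimensional vectors. Every entry that agent $i$ sends in iteration $k$, and its estimate $\pi_i(k)$, is a linear combination of finitely many entries of $Y_i$ and of messages received before iteration $k$. The coefficients are fixed publicly in advance.

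No moment, decay, or conservation condition is imposed. The definition includes the noise-based methods of [4]–[7] for averaging, and push-sum with public weights. It excludes secret weights applied to *received* values, as in [8].

The information of a coalition $\mathcal A$ consists of its members' initial values, random variables, and sent and received messages.

**Definition 2.** Let $i,l\notin\mathcal A$ be distinct. The triple $(\mathcal A,i,l)$ is *protected* if the information of $\mathcal A$ has the same distribution for any two vectors in $[a,b]^N$ that agree outside $\{i,l\}$ and have the same $x_i+x_l$. A *requirement* $\mathcal R$ is a set of triples. An algorithm *meets* $\mathcal R$ if it protects them all.

Two requirements are of particular interest.

- $\mathcal R^t$ contains all triples with $|\mathcal A|\le t$. By composing pairwise transfers, it says that such a coalition learns only the sum of the other initial values.
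- $\mathcal R^{\rm nb}$ contains all triples in which $i$ and $l$ are adjacent in $\mathcal H$. The proof of Theorem 2 in [1] establishes this requirement when the masking phase covers all links.

### C. Weak Byzantine Broadcast

The *reversal* of $\mathcal G(0),\dots,\mathcal G(K-1)$ has rounds numbered $K-1,\dots,0$ in order of execution. In round $k$, agent $u$ can send to $v$ if $v\to u$ is a link of $\mathcal G(k)$.

**Definition 3.** A *weak broadcast from $j$ for $\mathcal R$* is a deterministic protocol, with arbitrary message alphabets and a fixed number of rounds, in which $j$ starts with a bit $\theta$ and every agent decides a bit. It must satisfy two conditions.

1. If no agent is faulty, all agents decide $\theta$.
2. For every $(\mathcal A,i,l)\in\mathcal R$, agents $i$ and $l$ decide alike, whatever messages the agents in $\mathcal A$ send, provided the others follow the protocol.

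For $\mathcal R^t$ this is Lamport's weak generals problem [16]. We write $\mathcal R_j$ for the set of triples $(\mathcal A,i,l)\in\mathcal R$ such that no path in $\mathcal H-\mathcal A$ joins $j$ to $i$ or $l$. It includes all triples of $\mathcal R$ with $j\in\mathcal A$.

We use two classical facts when specializing our results.

**(F1)** Consider an undirected graph with $n\ge3$ nodes, each holding a bit, and let $f\ge1$. Nonfaulty nodes must decide alike when at most $f$ nodes are faulty. When there are no faults and all bits are equal, they must decide that bit. A deterministic protocol with a fixed number of rounds exists if and only if $n\ge3f+1$ and the connectivity is at least $2f+1$ [17], [18], [20, Ch. 6].

**(F2)** Weak broadcast for $\mathcal R^t$ needs at least $t+1$ rounds if $N\ge t+2$ [19]. On the complete graph, $t+1$ rounds suffice if $N\ge3t+1$ [15].

## III. The Confidentiality Algorithms and Performance Analysis

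We first turn broadcast protocols into linear algorithms and analyze their accuracy and confidentiality. We then show that every confidential linear algorithm yields a broadcast protocol.

### A. Confidential Average Consensus Algorithms

We need a random splitting whose characteristic function depends on the secret only through the largest and smallest frequencies. For $\xi\in\mathbb R^n$, let $\xi^+$, $\xi^-$, and $\bar\xi$ be its largest entry, smallest entry, and mean. Put $W=\{y\in\mathbb R^n:\mathbf 1^Ty=0\}$. The imaginary unit is $\mathrm i$.

**Lemma 1.** *Let $H\in C_c^\infty(\mathbb R)$ be odd. There are finite signed measures $g_0$ on $W$ and $g_1$ on $\mathbb R^n$ such that, whenever $\xi^+-\xi^-\le1$,*

$$
\int\sin(\xi^Ty)\,g_0(dy)=\frac{\xi^++\xi^-}{2}-\bar\xi,\qquad
\int\sin(\xi^Ty)\,g_1(dy)=\frac{H(\xi^+)+H(\xi^-)}{2}.
$$

*Proof:* For $n=1$, take $g_0=0$ and apply Fourier inversion to $H$. For $n\ge2$, put $v(\xi)=\sum_m(\xi_m-\xi^-)$. This is a function on $\mathbb R^n/\mathbb R\mathbf 1$, whose dual space is $W$.

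On the cone where $\xi_q$ is smallest, use the coordinates $\xi_m-\xi_q\ge0$, $m\ne q$. These coordinate systems all give the same Lebesgue measure. For $\sigma=1+\mathrm i\tau$ and $y\in W$, we obtain

$$
\int e^{-\sigma v(\xi)-\mathrm i\xi^Ty}\,d\xi
=\sum_q\prod_{m\ne q}\frac1{\sigma+\mathrm iy_m}
=\frac{n\sigma}{\prod_m(\sigma+\mathrm iy_m)}. \tag{1}
$$

Let $\psi(r)=(1+r^2)^{-1/2}$. The modulus of (1) has integral $n|\sigma|\psi^{*n}(n\tau)$ over $W$. By Young's convolution inequality, this is at most $n|\sigma|\,\|\psi\|_{n/(n-1)}^n<\infty$. Fourier inversion now shows that $e^{-\sigma v}$ is the Fourier transform of a complex measure on $W$ with total variation $O(1+|\tau|)$.

Every $F\in C_c^\infty(\mathbb R)$ can be written as $F(r)=\int c(\tau)e^{-(1+\mathrm i\tau)r}d\tau$ with $c$ a Schwartz function, by Fourier inversion of $e^rF(r)$. Hence $F(v(\xi))$ is the transform of a finite complex measure on $W$. Likewise, for $Q\in C_c^\infty(\mathbb R^2)$, the function $Q(\bar\xi,v(\xi))$ is the transform of a finite complex measure on $\mathbb R^n$, because $e^{\mathrm i\tau\bar\xi}$ is the transform of a point mass.

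Choose a real $F_0\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,n]$. Set $F(r)=-rF_0(r)/n$ and $Q(\mu,r)=H(\mu-r/n)F_0(r)$. When $\xi^+-\xi^-\le1$, the two functions equal $\xi^--\bar\xi$ and $H(\xi^-)$. Their odd parts are the required right-hand sides. The odd part of a real-valued Fourier transform is the sine transform of a finite signed measure, which completes the proof. ∎

A *mask of width $\varepsilon$* is a real random variable with characteristic function $\max(1-|\xi|/\varepsilon,0)$.

**Lemma 2.** *Let $B>0$, $n_0\ge1$, and $\delta\ge0$. There is a function $h:\mathbb R\to\mathbb R$ with the following property. For each $n\le n_0$, there are random vectors $\mathbf p,\mathbf z\in\mathbb R^n$ and a function $\chi$ such that*

$$
\Pr(\mathbf 1^T\mathbf p=1,\ \mathbf 1^T\mathbf z=0)\ge1-\delta \tag{2}
$$

*and, for all $|s|\le B$ and $\xi\in\mathbb R^n$,*

$$
\mathbb E\,e^{\mathrm i\xi^T(s\mathbf p+\mathbf z)}
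=\chi(\xi)\exp\Big(\mathrm is\,\frac{h(\xi^+)+h(\xi^-)}2\Big). \tag{3}
$$

*If $\delta=0$, then $h(r)=r$. If $\delta>0$, then $h$ vanishes in a neighborhood of $0$.*

*Proof:* We divide the proof into three parts.

**Part 1: A two-dimensional kernel.** Choose a real $w\in C_c^\infty((0,1))$ with $\int\tau w(\tau)d\tau=1$, and put $f(r)=\int\sin(\tau r)w(\tau)d\tau$. This is an odd Schwartz function. Choose a real $\Theta\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,B^2]$, and set

$$
\Psi(r,\eta)=\eta\,\frac{f(r)}r\,\Theta\Big(\frac{\eta^2}{1+r^2}\Big).
$$

Since $|\eta|=O(1+|r|)$ on its support, $\Psi$ is a Schwartz function on $\mathbb R^2$. It is real and odd. Therefore $\mathrm i\Psi(r,\eta)=\iint e^{\mathrm i(r\beta+\eta\alpha)}G(\beta,\alpha)\,d\beta\,d\alpha$ for a real Schwartz function $G$ with integral zero.

Let $C_1,C_2$ be independent standard Cauchy variables, and let $q$ be the density of

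$$
(\beta,\alpha)=\Big(\frac{C_1+C_2}2,\ \frac{C_1-C_2}{2B}\Big).
$$

For $|s|\le B$, the variable $\beta+s\alpha$ is a convex combination of $C_1$ and $C_2$, so it is standard Cauchy. Thus

$$
\iint e^{\mathrm ir(\beta+s\alpha)}q=e^{-|r|},\qquad
\iint e^{\mathrm ir(\beta+s\alpha)}G=\mathrm isf(r). \tag{4}
$$

As $q$ is the reciprocal of a positive polynomial, $|G|\le Cq$ for some constant $C$.

**Part 2: The directions.** Fix an odd $H\in C_c^\infty(\mathbb R)$ with $H(r)=r$ on $[-1,1]$, and apply Lemma 1. If $\delta=0$, set $R=1$, $g=g_0$, and $h(r)=r$.

If $\delta>0$, choose $R\ge1$ with $C\|g_1\|/R\le\delta$ for all $n\le n_0$. Let $g_1^R$ be the image of $g_1$ under $y\mapsto Ry$, and set

$$
g=g_0-\frac{g_1^R}R,\qquad h(r)=r-\frac1R\int H(\tau Rr)w(\tau)\,d\tau .
$$

This $h$ vanishes on $[-1/R,1/R]$. In both cases, Lemma 1 applied to the dilates of $\xi$ gives

$$
\int f(\xi^Ty)\,g(dy)=\frac{h(\xi^+)+h(\xi^-)}2-\bar\xi
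\quad\text{if }\xi^+-\xi^-\le1/R. \tag{5}
$$

**Part 3: The weights.** Let $(y_m,\beta_m,\alpha_m)$ be the points of a Poisson process with the finite nonnegative intensity

$$
\big(Cq(\beta,\alpha)\,|g|(dy)+G(\beta,\alpha)\,g(dy)\big)\,d\beta\,d\alpha .
$$

Independently, form $\mathbf z_0\in W$ from the zero vector by drawing, for each pair of coordinates, a mask of width $1/R$, adding it to one coordinate and subtracting it from the other. The characteristic function of $\mathbf z_0$ vanishes if $\xi^+-\xi^->1/R$. Define

$$
\mathbf p=\frac{\mathbf 1}n+\sum_m\alpha_my_m,\qquad
\mathbf z=\mathbf z_0+\sum_m\beta_my_m .
$$

By the exponential formula for Poisson processes and (4), the left-hand side of (3) equals

$$
\mathbb E\,e^{\mathrm i\xi^T\mathbf z_0}\cdot
\exp\Big(C\!\int(e^{-|\xi^Ty|}-1)\,|g|(dy)\Big)\cdot
\exp\Big(\mathrm is\bar\xi+\mathrm is\!\int f(\xi^Ty)\,g(dy)\Big).
$$

Let $\chi$ be the product of the first two factors. Wherever it is nonzero, (5) applies and gives (3). Finally, the expected number of points with $y_m\notin W$ is $C|g|(\mathbb R^n\setminus W)\le\delta$, which gives (2). ∎

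**Remark 1.** For $\delta=0$ and $n\ge3$, the pieces add up to $s$, yet the distribution of each piece shifts by $s/2$. This is possible because the pieces have no mean, as in [10]–[12].

We next decide where the pieces travel. Fix a collector $j$ and a deadline $K$. A *route* from agent $i$ at time $k$ is a sequence $\gamma=(\gamma_k,\dots,\gamma_K)$ with $\gamma_k=i$ and $\gamma_K=j$. At each time $k'$, it either stays in place or follows a link of $\mathcal G(k')$. Denote the set of these routes by $\Gamma_i(k)$.

Given $\mathcal A$, the *labels* are the symbol $*$ and all routes whose first agent is outside $\mathcal A$ and whose second is in $\mathcal A$. A route $\gamma$ starting outside $\mathcal A$ has label $\ell(\gamma)=*$ if it avoids $\mathcal A$. Otherwise, $\ell(\gamma)$ is its terminal segment beginning one step before its first visit to $\mathcal A$.

**Lemma 3.** *Suppose the reversal of $\mathcal G(0),\dots,\mathcal G(K-1)$ admits a weak broadcast from $j$ for $\mathcal R$. Then there are numbers $c_{i,S}$, indexed by agents $i$ and nonempty sets $S\subseteq\Gamma_i(0)$, such that $\sum_Sc_{i,S}=1$ for each $i$ and*

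$$
\sum_{S:\,\ell(S)=\Lambda}c_{i,S}=\sum_{S:\,\ell(S)=\Lambda}c_{l,S} \tag{6}
$$

*for every $(\mathcal A,i,l)\in\mathcal R$ and every set $\Lambda$ of labels.*

*Proof:* For $e\in\{0,1\}^{\Gamma_i(k)}$, we define a protocol state $\mathrm{st}_i(k,e)$ by downward induction on $k$. At $k=K$, it is the initial state of $i$. For $i=j$, the starting bit is the single entry of $e$.

For $k<K$, let $u$ be $i$ or an out-neighbor of $i$ in $\mathcal G(k)$, and put $e^u=(e_{(i,\gamma)})_{\gamma\in\Gamma_u(k+1)}$. Then $\mathrm{st}_i(k,e)$ is the state reached from $\mathrm{st}_i(k+1,e^i)$ when each out-neighbor $u$ sends the message prescribed in state $\mathrm{st}_u(k+1,e^u)$. Let $d_i(e)$ be the decision in state $\mathrm{st}_i(0,e)$.

Fix $\mathcal A$ and any assignment $\omega$ of bits to labels. Consider the execution in which $j$, if nonfaulty, starts with $\omega(*)$. In round $k$, each $u\in\mathcal A$ sends to each recipient $i\notin\mathcal A$ the message prescribed in state

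$$
\mathrm{st}_u\big(k+1,(\omega(i,\gamma))_{\gamma\in\Gamma_u(k+1)}\big).
$$

A route $(i,\gamma)$ is its own label if $\gamma$ starts in $\mathcal A$, and has the label of $\gamma$ otherwise. By induction, every $i\notin\mathcal A$ is therefore in state $\mathrm{st}_i(k,\omega\circ\ell)$ after round $k$.

Taking $\mathcal A=\emptyset$ gives $d_i(\mathbf 0)=0$ and $d_i(\mathbf 1)=1$. Hence the multilinear expansion

$$
d_i(e)=\sum_Sc_{i,S}\prod_{\gamma\in S}e_\gamma
$$

has no constant term, and its coefficients sum to $1$. For $(\mathcal A,i,l)\in\mathcal R$, agreement gives $d_i(\omega\circ\ell)=d_l(\omega\circ\ell)$ for all $\omega$. The substitution turns the monomial of $S$ into that of $\ell(S)$. Uniqueness of multilinear expansions gives (6). ∎

---

**Algorithm 1: Confidential collection at agent $j$, with parameter $\delta\ge0$**

1. Take the coefficients of Lemma 3. Apply Lemma 2 with $n_0=\max_i|\Gamma_i(0)|$ and $B=\max_{i,S}|c_{i,S}|\max(|a|,|b|)$.
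2. For each nonempty $S\subseteq\Gamma_i(0)$, agent $i$ independently draws $(\mathbf p_{i,S},\mathbf z_{i,S})$, with coordinates indexed by $S$ and extended by zero. It sets
$$
(s_\gamma)_{\gamma\in\Gamma_i(0)}=x_i\sum_Sc_{i,S}\mathbf p_{i,S}+\sum_S\mathbf z_{i,S}. \tag{7}
$$
3. In iteration $k<K$, for each $(i,\gamma)\in\Gamma_i(k)$, agent $i$ passes $s_{(i,\gamma)}$ to the first agent of $\gamma$, possibly itself. That agent sets $s_\gamma=\sum_i s_{(i,\gamma)}$.
4. At time $K$, agent $j$ outputs $s_{(j)}/N$.

---

The second algorithm operates under Assumption 2 and treats $T$ iterations as one iteration on $\mathcal G_\infty$. It uses the following condition.

**Condition (C).** For every $(\mathcal A,i,l)\in\mathcal R$, the agents $i$ and $l$ are connected in $\mathcal H-\mathcal A$. For every $j$, the constant graph obtained by reversing $\mathcal G_\infty$ admits a weak broadcast from $j$ for $\mathcal R_j$.

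---

**Algorithm 2: Confidential asymptotic consensus**

Perform independent runs $m=1,2,\dots$, taking the collectors $j$ in cyclic order.

1. Prepare Algorithm 1 for $j$ and $\mathcal R_j$. Choose $\delta>0$ so that $\delta$ times the number of pairs $(i,S)$ is at most $2^{-m}$. Choose $\varepsilon>0$ so that $h=0$ on $[-N\varepsilon,N\varepsilon]$.
2. Fix a reference route in each $\Gamma_i(0)$. For $j$, use the route that stays at $j$. All masks below are independent and have width $\varepsilon$.
3. For every link $v\to u$, agent $v$ draws a mask and sends it to $u$ in a preliminary iteration. Agent $v$ subtracts it from its reference piece, and $u$ adds it to its own.
4. For each of its other routes, every agent draws a mask, adds it to that piece, and subtracts it from its reference piece.
5. Execute Steps 3 and 4 of Algorithm 1. Agent $j$ keeps the output as its estimate until its next run ends. Initial estimates are zero.

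---

Both algorithms are linear, and all their weights and noise are drawn independently of the initial values.

### B. Convergence Analysis

**Theorem 1.** *With $\delta=0$, Algorithm 1 outputs $\bar x$ almost surely. Under Assumption 2 and Condition (C), Algorithm 2 almost surely satisfies $\pi_i(k)=\bar x$ for all $i$ and all sufficiently large $k$.*

*Proof:* If the event in (2) holds for every pair drawn, the pieces (7) sum to $x_i\sum_Sc_{i,S}=x_i$. Masking and forwarding preserve the total, and all pieces end at $j$. This proves the first claim. It also shows that run $m$ of Algorithm 2 fails with probability at most $2^{-m}$. By the Borel–Cantelli lemma, only finitely many runs fail. ∎

### C. Confidentiality Analysis

**Theorem 2.** *Algorithm 1 meets the requirement for which its broadcast protocol was designed. Under Assumption 2 and Condition (C), Algorithm 2 meets $\mathcal R$ over its entire infinite execution.*

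*Proof:* Runs are independent, so it suffices to consider one. Fix $\mathcal A$. Condition on the variables drawn by its members and on the masks of links touching it. These are independent of the remaining random variables, and their distribution does not depend on the initial values outside $\mathcal A$.

For each label $\lambda\ne*$, let $U_\lambda$ be the sum of the initial pieces whose routes start outside $\mathcal A$ and have label $\lambda$. Every piece passed into $\mathcal A$ is of the form $s_\lambda$. Group the routes contributing to it by their last earlier visit to $\mathcal A$, if any. This shows that $s_\lambda$ equals $U_\lambda$ plus pieces previously held by $\mathcal A$. By induction on time, the information of $\mathcal A$ is a fixed function of its own initial values, the conditioned variables, and $U$.

Let $\eta$ be a real vector indexed by labels, with $\eta_*=0$. Independence and (3) give

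$$
\mathbb E\exp\Big(\mathrm i\sum_{\lambda\ne*}\eta_\lambda U_\lambda\Big)
=X(\eta)\exp\Big(\mathrm i\sum_{i\notin\mathcal A}x_iD_i(\eta)\Big), \tag{8}
$$

where $X$ does not depend on the initial values and

$$
D_i(\eta)=\frac12\sum_Sc_{i,S}\Big[h\Big(\max_{\lambda\in\ell(S)}\eta_\lambda\Big)+h\Big(\min_{\lambda\in\ell(S)}\eta_\lambda\Big)\Big].
$$

The bracket depends only on the set $\ell(S)$. For a triple $(\mathcal A,i,l)$ covered by the broadcast protocol, (6) therefore gives $D_i=D_l$. Thus (8) depends on $x_i,x_l$ only through their sum, and the triple is protected.

It remains to consider a triple in $\mathcal R\setminus\mathcal R_j$ under Algorithm 2. By Condition (C), both $i$ and $l$ are connected to $j$ in $\mathcal H-\mathcal A$. Each unconditioned mask, moved between routes $\gamma$ and $\gamma'$, contributes a factor to $X$ that vanishes unless

$$
|\eta_{\ell(\gamma)}-\eta_{\ell(\gamma')}|\le\varepsilon.
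$$

The reference route of $j$ has label $*$. Every route of $i$ or $l$ is joined to it by a chain of at most $N$ such masks. Hence, whenever $X(\eta)\ne0$, all these routes satisfy $|\eta_{\ell(\gamma)}|\le N\varepsilon$. Then $D_i(\eta)=D_l(\eta)=0$, so this triple is protected too. ∎

We now turn to necessity. Let $x^{(0)}=a\mathbf 1$, and let $x^{(i)}$ be obtained from it by changing entry $i$ to $b$. Put $\tau^*=2N/(b-a)$.

**Lemma 4.** *Suppose a linear algorithm meets $\mathcal R$, and*

$$
\big|\mathbb E\,e^{\mathrm i\tau\pi_j(K)}-e^{\mathrm i\tau\bar x}\big|<\tfrac12
\qquad(0\le\tau\le\tau^*) \tag{9}
$$

*for the initial vectors $x^{(0)},\dots,x^{(N)}$. Then:*

1. *For every $(\mathcal A,i,l)\in\mathcal R$, the agents $i,l$ are connected in $\mathcal H-\mathcal A$.*
2. *The reversal of the first $K$ graphs admits a weak broadcast from $j$ for $\mathcal R_j$.*
3. *If $\pi_j(K)=\bar x$ almost surely for these vectors, it admits one for $\mathcal R$.*

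*Proof:* Keep only the finitely many entries of each $Y_u$ that are used up to time $K$, and write $\pi_j(K)=\sum_u\mu_u^TY_u$. Let $\varphi_u^a,\varphi_u^b$ be the characteristic functions of $Y_u$ for $x_u=a,b$.

The expectation in (9) is a nonzero product of these functions. By compactness, there is $\varepsilon_0>0$ such that neither $\varphi_u^a$ nor $\varphi_u^b$ vanishes within distance $\varepsilon_0$ of the segment $\{\tau\mu_u:0\le\tau\le\tau^*\}$. On that neighborhood, define

$$
R_u=\varphi_u^b/\varphi_u^a,\qquad r_u(\tau)=R_u(\tau\mu_u).
$$

We have $r_u(0)=1$. Comparing (9) for $x^{(0)}$ and $x^{(u)}$ gives $r_u(\tau^*)\ne1$, because $|e^{2\mathrm i}-1|>1$.

**Part 1: Transposing the algorithm.** Let $\mathbf y_u(k)$ list $Y_u$ and the messages received by $u$ before iteration $k$. Write the message on $v\to u$ as $\mathbf m_{uv}(k)=M_{uv}(k)\mathbf y_v(k)$, and write $\pi_j(K)=\mu^T\mathbf y_j(K)$.

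On the reversed sequence, agent $j$ starts with $\xi_j(K)=\tau\mu$, and every other agent starts with $\xi_u(K)=0$. In round $k$, agent $u$ partitions

$$
\xi_u(k+1)=\big(\xi'_u(k),(\eta_{uv}(k))_v\big)
$$

in the same way as $\mathbf y_u(k+1)=(\mathbf y_u(k),(\mathbf m_{uv}(k))_v)$. It sends $\eta_{uv}(k)$ to $v$. Using the vectors it receives, agent $v$ sets

$$
\xi_v(k)=\xi'_v(k)+\sum_uM_{uv}(k)^T\eta_{uv}(k).
$$

Without faults, this gives $\xi_u(0)=\tau\mu_u$.

Now let the agents of $\mathcal A$ send arbitrary fixed vectors, and let $\mathcal C$ be a component of $\mathcal H-\mathcal A$. In the increment of $\sum_{u\in\mathcal C}\xi_u(k)^T\mathbf y_u(k)$, the terms belonging to links inside $\mathcal C$ cancel. Summing the increments gives

$$
\sum_{u\in\mathcal C}\xi_u(0)^TY_u=\mathbf 1_{\{j\in\mathcal C\}}\,\tau\pi_j(K)+Z, \tag{10}
$$

where $Z$ is a fixed linear combination of messages that $\mathcal A$ sends or receives in the original algorithm.

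Take $(\mathcal A,i,l)\in\mathcal R$ with $i\in\mathcal C$. Suppose that $j\notin\mathcal C$, or that $\pi_j(K)$ is exact. The right-hand side of (10) then has the same distribution under $x^{(i)}$ and $x^{(l)}$. If the vectors $\xi_u(0)$, $u\in\mathcal C$, lie in the neighborhoods above, we can take characteristic functions and cancel nonzero factors. This yields

$$
R_i(\xi_i(0))=
\begin{cases}
R_l(\xi_l(0)),&l\in\mathcal C,\\
1,&l\notin\mathcal C.
\end{cases} \tag{11}
$$

If $i,l$ were in different components, we could name them so that $j\notin\mathcal C$. The fault-free execution with $\tau=\tau^*$ would give $r_i(\tau^*)=1$. This contradiction proves claim 1.

**Part 2: Bounding the faulty messages.** Fix public numbers $\tau_0$ and $\Delta>0$, and let $j$ use $\tau=\tau_0+\theta\Delta$. Call the messages of the fault-free execution with $\tau=\tau_0$ *nominal*. In round $k$, a receiver replaces a message by its nominal value if it is malformed or differs from that value by more than $L_k\Delta$.

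Choose $L_{K-1},\dots,L_0$ successively, large enough that messages of nonfaulty agents are never replaced. Every nonfaulty agent then satisfies

$$
\|\xi_u(0)-\tau_0\mu_u\|\le L\Delta
$$

for some constant $L$. By linearity, these constants do not depend on $\tau_0$ or $\Delta$. Choose $\Delta$ so that $\tau^*/\Delta$ is an integer and $L\Delta<\varepsilon_0$.

**Part 3: Deciding.** Let $\mathcal R'=\mathcal R_j$ for claim 2, and $\mathcal R'=\mathcal R$ for claim 3. Partition the agents into the classes generated by joining $i$ and $l$ whenever some $(\mathcal A,i,l)$ belongs to $\mathcal R'$. By (11) in fault-free executions, the agents of a class share one function $r=r_i$. Since $r(0)\ne r(\tau^*)$, some $\tau_0\in\{0,\Delta,\dots,\tau^*-\Delta\}$ satisfies $r(\tau_0)\ne r(\tau_0+\Delta)$.

Run one copy of the protocol for each class, in parallel, with that class's $\tau_0$. Agent $i$ uses the copy for its own class. It decides $0$ if $R_i(\xi_i(0))=r(\tau_0)$, and $1$ otherwise. Without faults, it decides $\theta$. For every triple of $\mathcal R'$, agreement follows from (11). ∎

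We can now state the main result.

**Theorem 3.** *Let $\mathcal R$ be any requirement, and let Assumption 1 hold.*

1. *Fix directed graphs $\mathcal G(0),\dots,\mathcal G(K-1)$ and an agent $j$. There is a linear algorithm meeting $\mathcal R$ with $\pi_j(K)=\bar x$ almost surely, for all initial values, if and only if the reversed sequence admits a weak broadcast from $j$ for $\mathcal R$.*
2. *Under Assumption 2, there is a linear algorithm meeting $\mathcal R$ whose estimates all converge to $\bar x$ in probability, for all initial values, if and only if Condition (C) holds. In that case, the estimates can be made eventually exact almost surely.*

*Proof:* Sufficiency follows from Theorems 1 and 2. Necessity in part 1 is claim 3 of Lemma 4. In part 2, convergence in probability implies uniform convergence of characteristic functions on $[0,\tau^*]$. Hence (9) holds for each $j$ at some finite $K$. Claims 1 and 2 of Lemma 4 give Condition (C), since every link used belongs to $\mathcal G_\infty$. ∎

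**Remark 2.** In part 1, the collector can afterwards forward $\bar x$ without loss of confidentiality. Algorithm 2 does not forward its estimates, because an inexact estimate may carry further information. This explains why its condition involves $\mathcal R_j$, and why it must hold for every $j$.

### D. Topology Requirements

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and every link of $\mathcal G_\infty$ is present in both directions. Let $1\le t\le N-2$. For linear algorithms:*

1. *Asymptotic consensus meeting $\mathcal R^t$ is possible if and only if $N\ge3t-1$ and $\kappa\ge2t$.*
2. *Exact consensus by a fixed time meeting $\mathcal R^t$ is possible if and only if $N\ge3t+1$ and $\kappa\ge2t+1$. No agent's estimate can be almost surely exact for all initial values in fewer than $t+1$ iterations. On the constant complete graph with $N\ge3t+1$, that many iterations suffice for all agents.*
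3. *Asymptotic consensus meeting $\mathcal R^{\rm nb}$ is possible if and only if $\mathcal H$ is a tree or a cycle. Exact consensus by a fixed time meeting $\mathcal R^{\rm nb}$ is possible if and only if $\mathcal H$ is a tree.*

*Proof:* **Part 1.** The connectivity clause of Condition (C) is equivalent to $\kappa\ge t+1$. When it holds, $\mathcal R^t_j$ consists of the triples with $j\in\mathcal A$. For $t=1$, agent $j$ can send its bit to one neighbor, which floods it through $\mathcal H-\{j\}$. Thus the condition is exactly $\kappa\ge2$.

For $t\ge2$, weak broadcast for $\mathcal R^t_j$ is equivalent to the problem in (F1) on $\mathcal H-\{j\}$ with $f=t-1$. Given a solution of that problem, flood $\theta$ and let the agents other than $j$ agree on the bits they received. Conversely, let an agent holding the bit $\theta_u$ run the broadcast protocol while pretending to receive from $j$ the messages of the fault-free execution with $\theta=\theta_u$. This is a possible behavior of a faulty $j$, so agreement holds. With equal bits and no faults, it reproduces a fault-free execution.

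By (F1), we need $N-1\ge3(t-1)+1$, and every $\mathcal H-\{j\}$ must be $(2t-1)$-connected. These conditions are $N\ge3t-1$ and $\kappa\ge2t$. They also imply $\kappa\ge t+1$.

**Part 2.** Weak broadcast for $\mathcal R^t$ solves the problem in (F1) with $f=t$, by broadcasting the bit of $j$. Conversely, flooding followed by agreement gives weak broadcast. Apply Theorem 3, (F1), and (F2). To serve all agents simultaneously, run an independent copy of Algorithm 1 for each collector.

**Part 3.** On a tree rooted at $j$, each agent adopts and forwards its parent's bit. Adjacent nonfaulty agents then agree. On a cycle, delete an edge at $j$ and do the same. The only pair not covered contains $j$, so its triples are not in $\mathcal R_j^{\rm nb}$. This proves sufficiency.

For necessity, we use the covering argument of [18]. Suppose a $K$-round weak broadcast makes each consecutive pair on a cycle $v_0,\dots,v_{m-1}$ agree when all other agents are faulty. Arrange $2K+4$ copies of agents in a path, with copy $n$ running the program of $v_{n\bmod m}$. Assign bit $0$ to the first half of the copies and bit $1$ to the second half. Copies of $j$ start with their assigned bits.

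Neighboring copies exchange their actual messages. Every other message that a copy expects is supplied from the fault-free execution with its assigned bit. Each neighboring pair sees an execution in which all other agents are faulty, so all copies decide alike. But within $K$ rounds, the first and last copies see fault-free executions with different bits. This is a contradiction.

Thus exact consensus by a fixed time requires that $\mathcal H$ have no cycle. Asymptotic consensus requires that no $\mathcal H-\{j\}$ have a cycle. A connected graph with the latter property is a tree or a cycle. ∎

**Remark 3.** The modular algorithm of [1] meets $\mathcal R^{\rm nb}$ on every network satisfying Assumption 2, and hence meets $\mathcal R^t$ when $\kappa\ge t+1$. On bidirectional networks, linear algorithms match this threshold for $t=1$. For every $t\ge2$, no choice of noise allows them to match it.

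**Remark 4.** Theorem 3 also transfers partial agreement results. Upfal [22] constructs bounded-degree networks and a deterministic transmission scheme with the following property. For some constants $c_1,c_2>0$, every faulty set $\mathcal A$ of size at most $c_1N$ determines a set of all but $c_2|\mathcal A|$ agents that communicate reliably. Decrease $c_1$ so that $c_1c_2<1/3$, and simulate a complete-graph broadcast. Theorem 3 then gives an exact linear algorithm under which $\mathcal A$ cannot detect any transfer within that set.

**Remark 5.** Our constructions establish feasibility, and we make no claim of efficiency. They use exact real arithmetic, and the number of routes can be exponential in $K$. Algorithm 1 uses the graph sequence, and Algorithm 2 uses $\mathcal G_\infty$ and $T$. The noise scale in Algorithm 2 grows from run to run.

## IV. Results Validation

We illustrate the theory with three examples that can be checked by hand.

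**Exact averaging with four agents.** Let $x_i\in[-1,1]$ on the complete graph. Take independent stable variables $L_1,L_2,L_3$ with characteristic function $\exp(-|r|-\frac{2\mathrm i}{\pi}r\log|r|)$. Put $c=\pi/(12\log2)$ and

$$
p_m=\tfrac13+c\,(3L_m-L_1-L_2-L_3),\qquad m=1,2,3.
$$

Each agent $i\le3$ draws two independent copies $\mathbf p,\mathbf p'$ and splits $x_i$ as $\frac{1+x_i}2\mathbf p-\frac{1-x_i}2\mathbf p'$. Agent $m$ adds the $m$-th pieces and sends the result to agent 4, which adds $x_4$ to the three totals.

With $\zeta_m=3c(\xi_m-\bar\xi)$, the characteristic function of a split is

$$
\exp\Big(-\sum_m|\zeta_m|+\mathrm ix_iD(\xi)\Big),\qquad
D(\xi)=\bar\xi-\frac2\pi\sum_m\zeta_m\log|\zeta_m|.
$$

Since $D(r,0,0)=r/3-(4cr/\pi)\log2=0$, and likewise on the other axes, a single piece reveals nothing. The joint distribution of the three totals depends only on $x_1+x_2+x_3$. This scheme is the reversal of the four-general protocol [15], with $D$ in place of the majority vote. Its weights attain the extreme constant sum of three Cauchy variables found in [12].

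**Asymptotic averaging on a triangle.** Lemma 2 with $n=1$ gives variables $X_i$ that equal $x_i$ with probability at least $1-\delta$ and have characteristic function $\chi(\xi)e^{\mathrm ix_ih(\xi)}$. Agent 3 sends agent 1 a mask $r$ whose characteristic function is supported where $h=0$. Agent 1 sends $X_1+r$ to agent 2, which sends $X_1+X_2+r$ to agent 3.

The distribution seen by agent 2 does not depend on $x_1$. The distribution seen by agent 3 depends only on $x_1+x_2$. Confidentiality is therefore perfect for every $\delta>0$, although Theorem 4 rules out $\delta=0$.

**The direction of links matters.** Take a complete bidirectional core of four agents. Add two agents that receive from the whole core but send only to one core agent $u$. In the reversed graph, both hear only from $u$, which can make them disagree. Condition (C) fails for $j=u$, so no asymptotically accurate linear algorithm meets $\mathcal R^1$.

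Now reverse every link of the original network. In the corresponding broadcast problem, the core can agree and the two extra agents can take the majority of its reports. Hence exact linear consensus meeting $\mathcal R^1$ becomes possible. The two networks have the same graph $\mathcal H$, and the modular algorithm of [1] protects both equally.

## V. Conclusions

We characterized perfect confidentiality for linear average consensus with public coefficients and bounded initial values. Exact averaging by a deadline is equivalent to weak Byzantine broadcast on the reversed graph sequence. On networks with recurring links, asymptotic consensus is equivalent to connectivity of the protected pairs together with broadcast for the triples whose coalition contains or cuts off the collector. These results identify when heavy-tailed random weights can replace modular masking. We do not know whether secret weights on received values enlarge the feasible class, or whether the thresholds can be attained with messages of polynomial length.
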